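# Distributed Video-on-Demand with Per-Video Coding: A Sharp Catalog Threshold and Polylogarithmic Schedulers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ reliable boxes, with arbitrary storage capacities $d_b$ and upload capacities $u_b$, that store $m=\Theta(n)$ videos and stream them to one another. Requests come from an adversary who sees the whole system and plays forever. We show that feasibility is governed by
$$\Gamma(m)=\sum_b\min\{d_b/m,\;u_b/n\}.$$
If $\Gamma(m)\ge1+\varepsilon$, an explicit scheme using erasure codes and relays serves every request through $O(1)$ connections. An arrival never disturbs an existing connection, and a departure reconnects at most one viewer. The scheduler is deterministic. It runs without a tracker in $O(\log n)$ communication steps for any number of simultaneous events, or on a tracker in $O(\log^3n)$ worst-case time per event. Conversely, $\Gamma(m)\ge1-o(1)$ is necessary when $m\ge n$, average storage is bounded, start-up delay is negligible compared with video length, and no packet mixes different videos.

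The main tool is a convex family of certificates for nonblocking reservation. It also gives bounded-degree bipartite graphs with $\rho k$ inputs and $(1+\varepsilon)k$ outputs, for any constant $\rho$, in which up to $k$ active inputs are matched online. Insertions and deletions take deterministic worst-case time $O(\log^3k)$, and no input is ever reassigned.

**Keywords:** video-on-demand, peer-to-peer, nonblocking networks, dynamic matching

## 1 Introduction

### 1.1 Background

In a fully distributed video-on-demand system, the boxes that play videos also store the catalog and upload it. Two decisions determine whether such a system scales. The data must be placed before the demand is known, and connections must then be chosen quickly as viewers come and go.

Viennot, Boufkhad, Mathieu, de Montgolfier and Perino [1] formalized this problem and gave two schedulers. The first supports a linear catalog against a strong adversary, forever, provided that no box fails. It solves a global maximum flow problem at every event and may rearrange all connections. Its authors leave open whether this computation can be made scalable. The second is distributed and tolerates random failures. However, its guarantee covers only $\Omega(n/\log n)$ videos and $O(n)$ restricted events, chosen by an adversary who cannot see the allocation.

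This leaves two questions. How large a catalog can a given collection of unequal boxes support? Does a fast, decentralized scheduler have to give up part of it?

### 1.2 Related Work

The same authors later showed that every average upload $u>1$ permits a linear catalog in homogeneous systems, and in heterogeneous systems under balancing conditions [2]. Connections still come from a matching argument over all requests. Tan and Massoulié [3] optimize placement for stochastic demand, where a fraction of the requests may be rejected. Coded storage on boxes goes back to Push-to-Peer [4], and forwarding through the cache of a third box appears in [1].

Serving requests without rearranging earlier ones is the subject of wide-sense nonblocking networks. Feldman, Friedman and Pippenger [5] showed that expansion suffices, using an exponential-time strategy. Aggarwal et al. [6] and Draganić and Nenadov [7] obtain polynomial time. We take from this line of work the idea of reserving capacity for a vertex before it becomes blocked. These strategies leave a constant fraction of the capacity unused, and the time bound for the oracle of [7] is quadratic per request. Arora, Leighton and Maggs [8] route in logarithmic parallel time in a network of logarithmic depth. Bauwens and Zimand [9] obtain dynamic matching in polylogarithmic time, with logarithmic load on each output. Their result also covers very unbalanced graphs, which ours does not. In our setting, however, even a factor of two in load would lose the upload threshold.

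Our technique is related to expander pruning. Meierhans, Probst Gutenberg and Saranurak [10] obtain worst-case bounds under edge deletions by adding certificates over logarithmically many time scales, each with its own share of slack. We use this organization too. It descends from the logarithmic method [11], and the gradual release of slack in Lemma 1 also has a counterpart in [10]. Peng, Sachdeva, Zhang and Zhao [12] prune the vertices at which a leaky potential reaches a cap. Both pruning algorithms apply to general expanders under deletions. We need a strong spectral gap, but our pruned set both grows and shrinks, indefinitely, and is valid after every single change.

### 1.3 Contribution

We answer both questions for reliable boxes, catalogs with $n\le m=O(n)$, and schemes that code each video separately. Theorem 1 shows that $\Gamma(m)\ge1-o(1)$ is necessary for long videos and bounded average storage, even with a central scheduler and unlimited connections.

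Theorem 4, our main result, shows that $\Gamma(m)\ge1+\varepsilon$ suffices for any $m=\Theta(n)$, with constantly many connections per viewer and polylogarithmic scheduling. The start-up delay is at most two rounds when swarms grow by a bounded factor per round, and logarithmic in the swarm size otherwise.

Multiplying all capacities by a constant multiplies $\Gamma$ by that constant. Decentralization and stable connections therefore cost an arbitrarily small fraction of the resources. If storage is proportional to upload, with averages $d$ and $u$, then $\Gamma(m)=\min\{dn/m,u\}$. Every fixed $u>1$ thus allows a catalog of $(1-\varepsilon)dn$ videos. No balance between boxes is required in general. For example, if half the boxes have $(d_b,u_b)=(10,1)$ and half have $(2,3)$, the threshold is $m=2n$, although the total storage is $6n$.

The algorithmic core is Theorem 2. We describe safe sets of reservations as level sets of solutions to a system of linear inequalities. The solutions form a convex set, and a segment between two of them gives an order in which reservations can be made and canceled without blocking anyone. As a second application, Theorem 3 gives a nonblocking concentrator of depth one. To our knowledge, it is the first to combine bounded degree, utilization arbitrarily close to one, and polylogarithmic time against an adaptive adversary.

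Section 2 gives the model and Section 3 the necessary condition. Section 4 develops the reservation method, and Section 5 builds the video scheme. Theorem 3 is proved in Appendix A.

## 2 Model

| Symbol | Meaning |
|---|---|
| $n$, $m$ | Numbers of boxes and of videos |
| $d_b$, $d$ | Storage of box $b$, in videos, and its average |
| $u_b$, $u$ | Upload of box $b$, in streams, and its average |
| $c$ | Number of connections of a viewer |
| $T$ | Length of a video, in rounds |
| $\mu$ | Swarm growth factor |

*Table 1: Key parameters.*

**Video system.** We use a slotted version of the failure-free strong adversary model of [1]. A video is an arbitrary file of size $1$, made of $T$ equal chunks. One chunk is played per round. In a round, box $b$ can upload $u_b$ chunks' worth of data, computed from what it held when the round began. Download capacity is not constrained. All stored data, including caches, count against $d_b$, except for a playback buffer of $O(1)$ chunks.

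**Requests.** Each box views at most one video at a time. The viewers of a video form its *swarm*. At the start of each round, the adversary first removes any viewers and then lets any idle boxes request any videos. These departures and arrivals are *events*. The adversary knows the entire state of the system. A box that stops viewing remains available for uploading.

A swarm has *growth at most $\mu$* if $p\le\mu\max\{q,1\}$ in every round, where $q$ is its size after the departures and $p$ its size after the arrivals.

**Connections.** A request made in round $t$ has *start-up delay* at most $\Delta$ if, for as long as the viewer stays, it has chunk $i$ by the end of round $t+\Delta+i-2$. Delay $1$ thus means that the first chunk arrives during the round of the request. In our scheme, every connection has rate $1/c$.

**Video data manipulations.** Chunks can be split into a constant number of pieces and encoded. A box may cache and forward data that it is not viewing. A scheme uses *per-video coding* if every stored or transmitted packet is a function of a single video, and the sizes and routes of packets do not depend on video contents.

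**Video scheme.** A scheme consists of a static allocation and a scheduler. Control traffic is not charged to $u_b$, and scheduling time is measured separately from start-up delay.

A *tracker* processes events one at a time on a RAM with $O(\log n)$-bit words. A *distributed scheduler* processes all the events of a round together. It keeps $O(1)$ words on each box, and in one synchronous *step* each box sends and receives $O(1)$ words. Any box can address any other. We do not count the final notification of the endpoints of each opened or closed connection.

## 3 A Necessary Condition on the Catalog Size

When the requested videos are distinct and random, only a fraction $n/m$ of a box's storage is useful on average. Its contribution is limited both by this amount and by its upload.

**Theorem 1.** *Let $m\ge n$. Suppose that a scheme with per-video coding serves, with start-up delay at most $\Delta$, every demand in which the $n$ boxes request distinct videos in the first round. Then*
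$$\Gamma(m)\ge\frac{1-d/m}{1+(\Delta-1)/T}.$$

**Proof.** Let $a_{b,v}$ be the amount of data about video $v$ initially stored on box $b$, so that $\sum_v a_{b,v}\le d_b$. Put $U=\{b:u_b/n<d_b/m\}$.

Suppose that box $i$ requests $v_i$ and stays until the end. Let $y_i$ be the amount of data about $v_i$ sent by boxes of $U$ during the first $T+\Delta-1$ rounds. Everything that $i$ learns is determined by its own initial data, the initial data outside $U$, and the packets sent by $U$. Fixing the contents of the other videos and counting the possible contents of $v_i$ gives
$$1\le a_{i,v_i}+\sum_{b\notin U}a_{b,v_i}+y_i .$$
Since the requested videos are distinct, $\sum_i y_i\le(1+(\Delta-1)/T)\sum_{b\in U}u_b$.

Sum over $i$, average over all assignments of distinct videos, and divide by $n$. We get
$$1\le\frac dm+\sum_{b\notin U}\frac{d_b}m+\Big(1+\frac{\Delta-1}T\Big)\sum_{b\in U}\frac{u_b}n
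\le\frac dm+\Big(1+\frac{\Delta-1}T\Big)\Gamma(m).\qquad\square$$

## 4 Reservation against a Strong Adversary

Vector inequalities are coordinatewise, and a scalar in such an inequality stands for a constant vector. We write $\|\cdot\|$ for the Euclidean norm and its operator norm.

### 4.1 Safe Sets

Fix positive integers $\kappa,D$ and a rational $\alpha\in(0,1]$. Implicit constants in this section depend only on these numbers. Put
$$\eta=\alpha/3,\qquad \sigma=\eta^2/(8\kappa).$$

Let $V$ have $\nu$ elements, with $\nu$ sufficiently large. Let $M$ be a nonnegative $V\times V$ matrix whose entries are multiples of $1/D$ and whose row and column sums are at most $\kappa$. Thus $\|M\|\le\kappa$, and each row and column has $O(1)$ nonzero entries. We assume that
$$M=J+E,\qquad 0\le J_{ij}\le\kappa/\nu,\qquad\|E\|\le\sigma.\tag{1}$$
Let $\theta\ge0$ be a rational vector whose numerators and common denominator have $O(\log\nu)$ bits.

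A set $A\subseteq V$ is *admissible* if $J\mathbf 1_A\le\theta$. A set $P\subseteq V$ is *safe* if
$$(M\mathbf 1_P)_i\le\theta_i+\alpha\qquad\text{for all }i\notin P.$$
A *flip* adds one element to $P$ or removes one.

In the video scheme, $V$ will consist of possible requests and of servers. A request in $P$ holds a reservation, and a server in $P$ accepts no new one. Safety says that every other request still has many open servers, and that every open server is within its capacity. Admissibility only bounds the total demand.

**Theorem 2.** *Assume (1). Let $A$ be an initially empty set that changes over time and is always admissible. One can deterministically maintain an initially empty set $P\supseteq A$, answering each change from $A$ to $A'$ by a sequence of flips, so that every intermediate set is safe and contains $A\cap A'$. This can be done in either of the following ways.*

*(a) For arbitrary changes, in $O(\log\nu)$ time on an exclusive-read exclusive-write (EREW) PRAM with $O(\nu)$ processors and cells. Each element flips at most once and receives a key that determines its place in the sequence.*

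*(b) For changes of one element, in $O(\log^3\nu)$ worst-case sequential time, after $O(\nu\log\nu)$ preprocessing.*

### 4.2 Certificates

Put $L=M-\eta I$. A *certificate* is a vector $z\ge0$ satisfying
$$Lz\le\theta+2\eta .$$
Its coordinates may exceed $1$. Certificates form a convex set. Moreover, if $z$ is a certificate, then
$$\{i:z_i>1\}\subseteq P\subseteq\{i:z_i\ge1\}\quad\Longrightarrow\quad P\text{ is safe}.\tag{2}$$
Indeed, $\mathbf 1_P\le z$, so for $i\notin P$ we have $(M\mathbf 1_P)_i\le(Mz)_i\le\theta_i+2\eta+\eta z_i\le\theta_i+\alpha$. We write $P(z)=\{i:z_i\ge1\}$.

We construct certificates by repeatedly correcting violated inequalities, with a tolerance that increases at each iteration.

**Lemma 1.** *Let $0<\tau\le1$ and let $f\ge0$ satisfy $\|f\|^2\le\eta\tau^2\nu/(16\kappa)$. There is a vector $x\ge0$ with*
$$f+Lx\le\tau,\qquad\|x\|_1=O(\|f\|^2/\tau).$$
*It can be computed with $O(1+|\operatorname{supp}f|+\|f\|^2/\tau^2)$ operations, or in $O(\log\nu)$ parallel time.*

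**Proof.** Let $\delta_t=\tau2^{-t-1}$ and $\tau_t=\sum_{j<t}\delta_j<\tau$. Start from $x_0=0$. At iteration $t$, put
$$r_t=f+Lx_t,\qquad S_t=\{i:r_t(i)>\tau_{t+1}\}.$$
If $S_t$ is empty, return $x_t$. Otherwise, let $\varphi_t$ equal $r_t-\tau_t$ on $S_t$ and zero elsewhere, and set $x_{t+1}=x_t+\varphi_t/\eta$.

We have $r_{t+1}=r_t-\varphi_t+M\varphi_t/\eta$ and $r_t-\varphi_t\le\tau_{t+1}$. Hence
$$\varphi_{t+1}\le M\varphi_t/\eta.\tag{3}$$
Every nonzero entry of $\varphi_t$ exceeds $\delta_t$, so
$$\|\varphi_t\|_1\le\|\varphi_t\|^2/\delta_t,\qquad|S_t|\le\|\varphi_t\|^2/\delta_t^2.\tag{4}$$

We prove by induction that $\|\varphi_t\|\le4^{-t}\|f\|$. For $t=0$, this follows from $0\le\varphi_0\le f$. If it holds for $t$, then (1) and (4) give
$$\frac{J\varphi_t}\eta\le\frac{\kappa\,16^{-t}\|f\|^2}{\eta\nu\delta_t}\le\tau8^{-t-1}\le\frac{\delta_{t+1}}2 .$$
On $S_{t+1}$, inequality (3) therefore yields $\varphi_{t+1}\le E\varphi_t/\eta+\varphi_{t+1}/2$. Thus $\|\varphi_{t+1}\|\le(2\sigma/\eta)\|\varphi_t\|\le\|\varphi_t\|/4$, which completes the induction.

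Now (4) gives
$$|S_t|\le4^{1-t}\|f\|^2/\tau^2,\qquad\|\varphi_t\|_1\le2\cdot8^{-t}\|f\|^2/\tau .$$
The procedure stops after $O(\log\nu)$ iterations, and the bound on $\|x\|_1$ follows by summation. By (3), only neighbors of $S_t$ need to be examined to find $S_{t+1}$. This gives the operation count. Since $M$ has $O(1)$ nonzero entries per row and column, an iteration takes constant EREW time. $\square$

Each iteration multiplies the common denominator by a constant. All numbers in the applications below therefore have $O(\log\nu)$ bits.

**Lemma 2.**

*(i) For every admissible $A$, there is $z\ge\mathbf 1_A$ with $Lz\le\theta+\eta$ and $\|z\|_1=O(\nu)$. It is computable in $O(\nu)$ sequential time or $O(\log\nu)$ parallel time.*

*(ii) Put $\beta=\eta/(16\kappa^3)$. For $0<\tau\le1$ and every set $S$ with $|S|\le\beta\tau^2\nu$, there is $z\ge\mathbf 1_S$ with $Lz\le\tau$ and $\|z\|_1=O(|S|/\tau)$. It is computable with $O(1+|S|/\tau^2)$ operations.*

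**Proof.** For (i), let $f$ be the positive part of $M\mathbf 1_A-\theta$. Admissibility gives $f\le|E\mathbf 1_A|$, so $\|f\|^2\le\sigma^2\nu\le\eta^3\nu/(16\kappa)$. Apply Lemma 1 with $\tau=\eta$ and take $z=\mathbf 1_A+x$. Then $Lz\le\theta+f+Lx\le\theta+\eta$.

For (ii), take $f=M\mathbf 1_S$, which satisfies $\|f\|^2\le\kappa^2|S|$. Apply Lemma 1 and take $z=\mathbf 1_S+x$. Then $Lz\le f+Lx\le\tau$. $\square$

### 4.3 Simultaneous Changes

**Proof of Theorem 2(a).** Keep $P=P(z)$, where $z$ is the certificate that Lemma 2(i) gives for $A$. Initially $z=0$. Given $A'$, compute its certificate $z'$. Every vector $z(t)=(1-t)z+tz'$ with $0\le t\le1$ is also a certificate.

For $i$ in the symmetric difference of $P(z)$ and $P(z')$, the coordinate $z_i(t)$ equals $1$ at exactly one time,
$$t_i=\frac{1-z_i}{z'_i-z_i}\in[0,1].$$
Flip these elements in the lexicographic order of the keys $(t_i,i)$.

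Consider the current set just after $i$ flips. Elements with crossing time below $t_i$ have flipped, those with crossing time above $t_i$ have not, and those with crossing time $t_i$ have coordinate exactly $1$. The set therefore lies between $\{j:z_j(t_i)>1\}$ and $\{j:z_j(t_i)\ge1\}$, and it is safe by (2). Elements of $A\cap A'$ belong to both $P(z)$ and $P(z')$, so they never flip. $\square$

### 4.4 Single Changes

For worst-case sequential time, we follow such segments slowly in the background. Recent insertions are covered in the meantime by the small vectors of Lemma 2(ii).

**Lemma 3.** *Let the coordinates of $z,z'\ge0$ be multiples of $\xi>0$. One can transform $z$ into $z'$ in $Z=\|z-z'\|_1/\xi$ moves, each changing one coordinate by $\xi$, so that every intermediate vector $y$ satisfies*
$$(1-t)z+tz'\le y\le(1-t)z+tz'+\xi$$
*for some $t\in[0,1]$. The moves can be listed in time $O(1+Z+|\operatorname{supp}z|+|\operatorname{supp}z'|)$.*

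**Proof.** Coordinate $i$ needs $n_i=|z_i-z_i'|/\xi$ moves. Schedule its $k$th move at time $(k-1)/n_i$ if it increases, and at time $k/n_i$ if it decreases. Perform all moves in order of time.

Suppose that the last move had time $t$, and that coordinate $i$ has made $k$ moves. If it increases, then $k-1\le tn_i\le k$. If it decreases, then $k\le tn_i\le k+1$. These are the required inequalities.

Distinct times differ by at least $Z^{-2}$. We can thus order the moves in linear time by radix sorting the integers $\lfloor Z^2t\rfloor$. $\square$

We call this transformation a *slide*.

**Proof of Theorem 2(b).** Put
$$\tau=\frac{\eta}{3(\lceil\log_2\nu\rceil+2)},\qquad\xi=\frac1{\lceil\kappa/\tau\rceil}.$$
The bound on the row sums of $M$ gives
$$z\le y\le z+\xi\quad\Longrightarrow\quad Ly\le Lz+\tau.\tag{5}$$
Let $\ell$ be the largest integer with $2^{\ell+1}\le\beta\tau^2\nu$. Then $2^\ell=\Theta(\nu/\log^2\nu)$.

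*The algorithm.* Number the updates $1,2,\dots$, and let $A_t$ be the set after update $t$. We keep vectors $y_{-1},y_0,\dots,y_\ell$, initially zero, together with their sum $z$ and the set $P=P(z)$.

For $0\le j\le\ell$ and each positive multiple $t$ of $2^j$, define a target $z_{j,t}$ as follows.

- If $j=\ell$, apply Lemma 2(i) to $A_t$.
- If $j<\ell$, apply Lemma 2(ii) to the set of elements inserted by the updates in $(t-2^{j+2},t]$. This set has size at most $2^{\ell+1}$.

Round the coordinates of each target up to multiples of $\xi$. For $t\le0$, put $z_{j,t}=0$.

During updates $t+1,\dots,t+2^j$, level $j$ computes $z_{j,t}$ and slides $y_j$ from $z_{j,t-2^j}$ to $z_{j,t}$. It spends an equal share of its time budget at each of these updates. Level $\ell$ obtains $A_t$ by replaying the preceding $2^\ell$ updates on a private copy of the set.

Finally, during each update $t$, the vector $y_{-1}$ makes a complete slide. Its target is the rounded vector of Lemma 2(ii) for the elements inserted by updates $t-1$ and $t$.

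*Safety.* Apply (5) once for rounding and once for sliding. At every moment,
$$Ly_j\le3\tau\quad(j<\ell),\qquad Ly_\ell\le\theta+\eta+2\tau.$$
Therefore $Lz\le\theta+\eta+3\tau(\ell+2)\le\theta+2\eta$. So $z$ is a certificate after every move, and each move causes at most one flip.

*Containment.* An element inserted by update $t'$ is in $P$ at the end of that update, because of $y_{-1}$. Now let $i\in A_{t'-1}\cap A_{t'}$. Let $e$ be the time of its last insertion and $a=t'-e\ge1$ its age. By Lemma 3, it suffices to find a level whose old and new targets both have $i$th coordinate at least $1$.

If $a=1$, level $-1$ qualifies. For a level $j\ge0$, let $t$ be the multiple of $2^j$ with $t<t'\le t+2^j$. If $a\ge2^{j+1}$, then $e\le t-2^j$. There are two cases.

- If $a\ge2^{\ell+1}$, take $j=\ell$. Then $i$ belongs to both $A_{t-2^\ell}$ and $A_t$.
- If $2\le a<2^{\ell+1}$, take $j<\ell$ with $2^{j+1}\le a\le2^{j+2}$. Then $t-2^{j+2}<e\le t-2^j$, so update $e$ lies in the windows of both targets.

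*Time.* For $j<\ell$, a target takes $O(2^j/\tau^2)$ time to compute and has at most that many nonzero entries. Its $1$-norm after rounding is $O(2^j/\tau)$, so the slide also takes $O(2^j/\tau^2)$ time. Each of these $O(\log\nu)$ levels thus costs $O(\log^2\nu)$ per update.

Level $\ell$ spends $O(\nu/\xi)=O(\nu\log\nu)$ time every $2^\ell$ updates, which is $O(\log^3\nu)$ per update. Each level uses work arrays indexed by $V$. They are initialized once, and afterwards only the entries used are cleared. $\square$

### 4.5 Expanders and Concentrators

We obtain matrices satisfying (1) from the following standard fact. For every $\lambda>0$, there is $D$ such that, for every perfect square $N$, there is an explicit $D$-regular bipartite multigraph with $N$ vertices on each side and
$$\|B-B_0\|\le\lambda.\tag{6}$$
Here $B$ is the biadjacency matrix divided by $D$, and all entries of $B_0$ equal $1/N$. One can take the bipartite double cover of a power of the Margulis–Gabber–Galil graph. That graph is $8$-regular, and its nontrivial eigenvalues have absolute value at most $5\sqrt2$ [13, Theorem 8.2]. Edges are always counted with multiplicity.

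**Theorem 3.** *Fix $\varepsilon\in(0,1]$ and an integer $\rho\ge1$. For all large $k$, there is an explicit bipartite graph of bounded degree, with $\rho k$ inputs and at most $(1+\varepsilon)k$ outputs, that has the following property. Under any sequence of activations and deactivations with at most $k$ inputs active at a time, a deterministic algorithm gives each newly active input an unused adjacent output. The input keeps this output until it is deactivated. Each operation takes $O(\log^3k)$ worst-case time.*

The video scheme does not depend on this theorem, whose proof is in Appendix A.

## 5 Distributed Video Scheme

**Theorem 4.** *Fix $\varepsilon\in(0,1]$ and integers $\rho\ge1$ and $\mu\ge2$. There is a constant $c$ such that the following holds for all large $n$. For any $n$ reliable boxes and any $m$ with*
$$n/\rho\le m\le\rho n,\qquad\Gamma(m)\ge1+\varepsilon,$$
*there is an explicit deterministic scheme with per-video coding that stores $m$ videos and serves every infinite sequence of events. It has the following properties.*

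1. *Each viewer downloads through at most $c$ connections of rate $1/c$.*
2. *An arrival changes no existing connection. Each departure reconnects at most one other viewer, whose playback is not interrupted.*
3. *A request has start-up delay at most $1+\lceil\log_\mu p\rceil$, where $p$ is the swarm size after the arrivals of its round. In a swarm with growth at most $\mu$, the delay is at most $2$.*
4. *Scheduling takes $O(\log n)$ steps per round with a distributed scheduler, or $O(\log^3n)$ worst-case time per event with a tracker.*

*The constants depend only on $\varepsilon$, $\rho$ and $\mu$.*

The upload requirement does not depend on $\mu$, as was already the case in [2]. The argument for $u\ge\mu$ in [1] counts whole copies held by single boxes. It does not apply here, because each copy is spread over many boxes.

### 5.1 Expander Allocation

Choose an integer $h$ such that $\gamma=1/h$ satisfies $(1+\gamma)^6\le1+\varepsilon$. Put
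$$g=h\rho,\qquad F=h\rho\mu,\qquad W=F+\mu,\qquad\alpha=\frac\gamma{2\rho},\qquad\kappa=W(hW+2).$$
These numbers determine $\sigma$ as in Section 4.1. Let $N$ be the least perfect square with $N\ge m$. For large $n$, we have $N\le(1+\gamma)m$.

Take a graph satisfying (6) with $\lambda=\sigma/(2\kappa)$, and let $D$ be its degree. Put
$$s=\lceil(1-\alpha)D\rceil,\qquad c=gs.$$
Note that $W\le(1+\gamma)F$ and $D/s\le1+\gamma$.

Identify the videos with distinct left vertices, and call the right vertices *servers*. Encode each chunk with a Reed–Solomon code of length $D$ and dimension $s$. A video then consists of $D$ *stripes* of size and rate $1/s$, any $s$ of which suffice to play it. Associate these stripes with the $D$ edges of the video, and store each stripe on the server at the end of its edge.

Servers are virtual. Each consists of $g$ *units*, and each unit handles one of $g$ equal slices of every piece of data that the server stores or sends. Place the $gN$ units arbitrarily, subject to box $b$ receiving at most
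$$\left\lfloor\frac{gm}{(1+\gamma)^4}\min\Big\{\frac{d_b}m,\frac{u_b}n\Big\}\right\rfloor\tag{7}$$
of them. This is possible because $n\le\gamma gm$, so the quantities (7) sum to at least
$$gm(1+\gamma)^2-n\ge gm(1+\gamma)\ge gN.$$

### 5.2 Reservation Scheduler

**Tickets.** Each left vertex carries $hW$ *direct tickets* of weight $1$ and one *relay ticket* of weight $W$. Write $v(i)$ and $w_i$ for the vertex and the weight of ticket $i$. A ticket in use will hold $s$ of the edges at its vertex. Each held edge entitles it to $w_i$ stripe transmissions from the corresponding server. Different tickets may hold the same edge.

Let $V$ consist of the tickets and the servers, so that $\nu=(hW+2)N=\Theta(n)$. For a ticket $i$ and a server $x$, set
$$M_{ix}=B_{v(i),x},\qquad M_{xi}=w_iB_{v(i),x},\qquad\theta_i=0,\qquad\theta_x=(1+\gamma)^2n/m.$$
All other entries of $M$ are zero. Its row and column sums are at most $\kappa$.

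Define $J$ in the same way as $M$, with $B_0$ in place of $B$. Its entries are at most $W/N=\kappa/\nu$. The matrix $M-J$ has $2(hW+1)$ nonzero blocks, each of norm at most $W\lambda$. Hence $\|M-J\|\le2\kappa\lambda=\sigma$, and (1) holds. Since $N\ge m$, every set of tickets of total weight at most $(1+\gamma)^2n$ is admissible.

We apply Theorem 2 to the set $A$ of tickets in use, with the following rule.

> When a ticket enters $P$, it takes $s$ of its edges that lead to servers outside $P$ at that moment. It holds them until it leaves $P$.

A ticket in $P\setminus A$ is only a reservation and carries no data.

**Swarms.** The $p$ viewers of a video occupy positions $1,\dots,p$. They are fed by nodes numbered $1,2,\dots$. Nodes $1,\dots,h$ are *seed nodes*, which always exist and represent the stored stripes. A node $j>h$ is a *relay*, and it exists exactly when $j\le\lceil p/F\rceil$.

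The viewer in position $i$ is a child of node $\lceil i/F\rceil$. Relay $j$ is a child of node $\lceil j/\mu\rceil$. Each node thus has at most $W$ places for children.

Assign a different direct ticket of the video to each place under a seed node. This ticket is in use while the place is occupied, and the occupant receives the $s$ stripes on its held edges.

A new relay takes any relay ticket not in use, whatever its vertex. The relay receives $s$ distinct stripes from its parent, one at the server of each held edge. These servers cache all they receive and forward it to the children of the relay. The cache is erased when the relay is removed.

**Events.** Suppose that $q$ viewers remain after some departures. The survivors in positions above $q$ move to the vacant positions at most $q$. The relays with index above $\lceil q/F\rceil$ are then removed, in decreasing order. Arriving viewers take the next positions, and the necessary relays are created in increasing order. A tracker applies these rules to one event at a time.

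**Timing.** Seed nodes have start round $-\infty$. A viewer or relay created in round $t$ gets the start round
$$\max\{t,\ 1+\text{start round of its parent}\}.$$
This number never changes, even if the viewer moves. A viewer or relay with start round $r$ receives its data for chunk $i$ in round $r+i-1$.

### 5.3 Correctness

**Claim 1.** *A relay ticket is always available when needed, and $A$ is always admissible.*

**Proof.** A swarm of size $p$ has at most $p/F$ relays. The total number of relays required is thus at most $n/F\le m\le N$.

If $p\le hF$, the swarm uses tickets of total weight $p$. Otherwise $F<\gamma p$, and the weight is at most
$$W\lceil p/F\rceil\le(1+\gamma)(p+F)\le(1+\gamma)^2p.$$
The swarm sizes sum to at most $n$. $\square$

**Claim 2.** *Every ticket in use holds $s$ edges, which do not change during its use. At every server, the held edges have total weight at most $(1+\gamma)^3Dn/m$.*

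**Proof.** Just before a ticket enters $P$, safety implies that at most $\alpha D$ of its edges lead into $P$. At least $s$ edges are therefore available. By Theorem 2, the ticket remains in $P$ while it is in use.

The weight held at a server $x$ increases only when a ticket enters $P$ while $x\notin P$. The set $P$ is safe just after this flip, and only tickets in $P$ hold edges. The weight at $x$ is then at most $D(M\mathbf 1_P)_x\le D(\theta_x+\alpha)$. The bound follows from $\alpha\le\gamma n/m$. $\square$

**Claim 3.** *All storage and upload capacities are respected.*

**Proof.** An edge held with weight $w$ supports at most $w$ transmissions of rate $1/s$. By Claim 2, a server uploads at rate at most $(1+\gamma)^4n/m$.

Its static stripes occupy at most $D/s\le1+\gamma$. Each cached stripe corresponds to an edge held with weight $W$, so its caches occupy at most
$$\frac{(1+\gamma)^4n}{mW}\le\frac{2\rho}{h\rho\mu}\le\gamma.$$
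Its total storage is thus at most $1+2\gamma\le(1+\gamma)^4$.

A unit bears a fraction $1/g$ of these loads. By (7), box $b$ uploads at rate at most $u_b$ and stores at most $d_b$. $\square$

**Claim 4.** *Properties 1, 2 and 3 hold.*

**Proof.** A viewer receives $s$ distinct stripes in $g$ slices each. This gives Property 1.

Relays are created in increasing order and removed in decreasing order, so a relay keeps its parent throughout its life. Among the existing relays of a swarm, both the creation round and the index of the parent are nondecreasing in the index. By induction, so is the start round.

A viewer only moves to a smaller position. Every child therefore always has a later start round than its parent. Since a relay keeps all it has received, the parent holds each chunk before the child needs it.

The number of viewers moved is at most the number of departures. By Claim 2, all other remaining viewers and relays keep their connections. This proves Property 2.

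The $k$th ancestor of relay $j$, when it exists, has index $\lceil j/\mu^k\rceil$. There are therefore at most $\lceil\log_\mu p\rceil$ relays between a viewer and a seed node. Each adds at most one round, which gives the general delay bound.

Now suppose that the swarm has growth at most $\mu$. A relay $j$ created in round $t$ satisfies
$$j\le\lceil p/F\rceil\le\mu\max\{1,\lceil q/F\rceil\}.$$
Its parent is thus a seed node or a relay surviving from an earlier round. By induction on $t$, every relay starts in the round of its creation. A viewer arriving in round $t$ then starts by round $t+1$, so its delay is at most $2$. $\square$

**Claim 5.** *Property 4 holds.*

**Proof.** A tracker keeps the positions and relays in balanced search trees, and the unused relay tickets in a list. An event requires $O(1)$ operations on these structures and changes $A$ by at most two tickets. Each flip requires $O(1)$ further work. Theorem 2(b) gives the bound $O(\log^3n)$.

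For the distributed scheduler, consider an EREW PRAM with $O(n)$ processors and cells, and place $O(1)$ of each on every box. Since accesses are exclusive, one PRAM step takes $O(1)$ communication steps. On this machine, prefix sums and sorting of $O(n)$ records take $O(\log n)$ time [14].

Keep one record for each viewer, relay and ticket. Sorting by video and position, followed by segmented prefix sums, gives $q$ and $p$ for every swarm. It also ranks the vacant positions, the survivors that must move, and the arrivals. A constant number of further sorts and prefix sums assigns positions, pairs new relays with unused tickets, links children to parents, and determines the new set $A'$. Start rounds propagate down $O(\log n)$ levels, in constant time per level because a node has at most $W$ children.

Now apply Theorem 2(a). A ticket released and reused within the round simply keeps its edges. A ticket entering $P$ reads the old status of each neighboring server, and its key if it flips. This tells the ticket which of its neighbors are outside $P$ at its own turn. All entering tickets can thus choose their edges in constant parallel time, with the same result as if the flips were executed in order. $\square$

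Claims 1–5 prove Theorem 4.

## 6 Conclusion

For reliable boxes with bounded average storage, long videos, per-video coding and $n\le m=O(n)$, the threshold for serving every demand is $\Gamma(m)=1$. It can be approached arbitrarily closely by a deterministic distributed scheduler that never disturbs a connection to admit a viewer. In particular, a linear catalog against the strong adversary does not require a maximum flow computation.

The constant $c$ is polynomial in $1/\varepsilon$, $\rho$ and $\mu$, but our estimates are far from practical values. Box failures are not covered. Two further questions are whether the tracker can work in constant worst-case time, and whether coding across videos can move the threshold when viewers have boundedly many connections.

## Appendix A

### Nonblocking concentrators

**Proof of Theorem 3.** Put $\gamma=1/\lceil8/\varepsilon\rceil$, $\alpha=\gamma^2/\rho$ and $\kappa=2$. Take a graph satisfying (6) with $\lambda=\sigma$, where $N$ is the least perfect square such that $(1-2\gamma)DN\ge k$.

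Replace each left vertex by a *group* of $\rho D$ inputs, and each right vertex by a *bin* of $D+\lfloor\gamma D\rfloor$ outputs. Join an input to all outputs of the bins adjacent to its group. Degrees are bounded. There are at least $\rho k$ inputs, and surplus ones are never activated. For large $k$, the number of outputs is at most
$$(1+o(1))\frac{1+\gamma}{1-2\gamma}\,k\le(1+\varepsilon)k.$$

Let $V$ consist of the groups and the bins, and put
$$M=\begin{pmatrix}0&B\\B^{\mathsf T}&0\end{pmatrix},\qquad J=\begin{pmatrix}0&B_0\\B_0&0\end{pmatrix}.$$
Then (1) holds. Set $\theta=1-2\gamma$ on groups and $\theta=0$ on bins.

Call an output *busy* if an active input uses it. Let $A$ be the set of bins with at least $D$ busy outputs. Since $|A|\le k/D\le(1-2\gamma)N$, this set is admissible. An operation changes it by at most one element. After serving each operation, we update $P$ using Theorem 2(b).

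When a group enters $P$, it reserves a separate output for each of its inputs, choosing outputs that are neither busy nor reserved. It cancels these reservations when it leaves $P$. Canceling a reservation does not disconnect an input that is using the output.

We check that the reservations can be made. By safety, a group outside $P$ has at least $(2\gamma-\alpha)D\ge\gamma D$ edges to bins outside $P$. On entering, it spreads its $\rho D$ reservations over these edges, at most $\rho/\gamma$ per edge.

The set $P$ is still safe after the group enters. A bin outside $P$ therefore has at most $\alpha D$ edges to groups in $P$. It is asked for at most $\alpha D\rho/\gamma=\gamma D$ reservations in total, including the new ones. It also has at most $D$ busy outputs, since a bin with more belonged to $A$ both before and after the current operation, and so lies in $P$. Its $D+\lfloor\gamma D\rfloor$ outputs suffice.

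Finally, suppose that an input is activated. If its group is in $P$, it takes its reserved output. Otherwise, the group has a neighboring bin outside $P$. Between operations, such a bin has at most $D-1$ busy outputs and at most $\lfloor\gamma D\rfloor$ reserved ones. The input takes an output that is neither.

No active input is ever moved. Each activation, deactivation and flip costs $O(1)$ additional time, so an operation takes $O(\log^3k)$ time in the worst case. $\square$
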